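# On Regularization without Agreement Conditions for Improper Problems of Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a convex programming problem in $\mathbb R^n$ with $m$ possibly inconsistent constraints. Its data are replaced by convex functions that are within $\varepsilon$ of them on the whole space. We find all limit points of the regularized Lagrange function method when $\varepsilon$ and the parameters $\alpha,\beta$ tend to zero independently. No method that recovers normal solutions from exact convex data has fewer limit points. If the corrected problem is solvable and the data are faithfully convex (for example, analytic), the method converges to the normal solution without agreement conditions or Lagrange multipliers. If, moreover, the data are polynomials of degree at most $d$, with $d\ge2$ even, the error is $O(\varepsilon^{1/N}+\alpha^{1/(N-1)}+\beta^{1/(2N-1)})$, where $N=d^{\min\{n,m+1\}}$. The first two exponents are best possible for all $n,m$, and the third is best possible for $m\ge n$. For consistent constraints, an estimate with best possible exponents is also obtained for the residual method.

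**Keywords:** convex programming, improper problem, residual method, regularized Lagrange function, agreement conditions, lower estimates.

## INTRODUCTION

In [1], Skarin combined the residual method with the regularized Lagrange function of [2] to correct improper problems [3] of convex programming (CP). Convergence theorems for such methods usually assume that Lagrange multipliers exist and that the parameters agree with each other and with the data error [4–6]. For instance, convergence to the normal solution is obtained in [1, Section 3] from the Kuhn–Tucker conditions and the relation $\beta=o(\alpha)$. We determine how far these requirements can be removed.

Let $f_0,\dots,f_m$ be finite convex functions on $\mathbb R^n$, and put $f=[f_1,\dots,f_m]$ and $\mathbf f=[f_0,f]$. The problem under study is

$$\min\{f_0(x): f(x)\le0\}.\tag{1}$$

If the set $\tilde X=\operatorname{Arg\,min}\|f^+(x)\|$ is nonempty, then $f^+$ takes a single value $\bar\xi$ on it, and $\tilde X=\{x:f(x)\le\bar\xi\}$. The optimal correction of (1) is

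$$\min\{f_0(x):x\in\tilde X\}.\tag{2}$$

We call (1) *correctable* if the solution set $S$ of (2) is nonempty. In this case $\bar f$ denotes the optimal value of (2), and $x^*=x^*(\mathbf f)$ denotes the normal solution, i.e., the point of $S$ of least Euclidean norm.

As in [1, Section 2], errors are measured uniformly on the whole space. Let $U_\varepsilon$ be the set of collections $\mathbf g=[g_0,g]$ of convex functions such that

$$|g_i(x)-f_i(x)|\le\varepsilon\qquad(x\in\mathbb R^n,\ i=0,\dots,m).\tag{3}$$

Nonconvex approximations can be replaced by their greatest convex minorants. This operation preserves (3) and does not use $\varepsilon$. All limits as $\varepsilon\to0$ are understood uniformly in $\mathbf g\in U_\varepsilon$.

The methods of [1] are based on the functions

$$\varphi_\sigma(x)=g_0(x)+\frac1{4\beta}\|g^+(x)\|^2+\alpha\|x\|^2,\qquad\sigma=[\alpha,\beta]>0,\tag{4}$$

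$$F(x)=\|x\|^2+r_0(g_0(x)-\delta)^{+2}+\sum_{i=1}^m r_i\,g_i^{+2}(x),\qquad\bar r=\min_{0\le i\le m}r_i>0.\tag{5}$$

The minimizer $x^\sigma(\mathbf g)$ of (4) is the primal part of the saddle point of the regularized Lagrange function. The minimizer $x_{r,\delta}(\mathbf g)$ of (5) is the output of the penalized residual method. The combined method gives the minimizer $x^\sigma_\delta(\mathbf g)$ of (4) on $\{x:g_0(x)\le\delta\}$.

Several earlier ideas are used below.

- Faithful convexity is due to Rockafellar, who showed that it excludes duality gaps in consistent problems [7]. Related conditions give stability with respect to right-hand sides [8] and convergence of penalty trajectories for exact data [9].
- Our description of limit points is modeled on the optimality criterion of Ben-Israel, Ben-Tal, and Zlobec [10], with recession cones replacing the directions of constancy.
- The passage from instability to a bound for all methods follows Bakushinskii [11].
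- Hölder error bounds for convex quadratic and polynomial inequalities were proved in [12, 13], and the exact exponent $d^{-n}$ was recently obtained in [14]. Lemmas 2 and 3 are relative versions of these bounds, and we do not claim that exponent as new.

For the augmented Lagrangian method on inconsistent problems with exact data, see also [15].

An error bound controls the distance to $S$ but does not tell which point of $S$ a method selects. We treat this selection under perturbations of the functions themselves and with unrelated parameters. First, we find the limit points for arbitrary convex data. Then we prove convergence for faithfully convex data and show where it stops. Finally, we obtain upper and lower estimates for polynomial data. The examples also show that Theorem 2 and Corollaries 1 and 5 of [1] need additional hypotheses.

## 1. LIMIT POINTS OF THE REGULARIZED LAGRANGE FUNCTION METHOD

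For a finite convex function $\phi$, put

$$K(\phi)=\{h:\phi(x+h)\le\phi(x)\ \ \forall x\in\mathbb R^n\}.$$

This is a closed convex cone, and $h\in K(\phi)$ whenever $\phi$ is bounded above on one ray with direction $h$ [16, Theorem 8.6]. Consequently, convex functions at a finite uniform distance have the same cone.

Let convex functions $\phi_k$ tend to $\phi$ uniformly on $\mathbb R^n$, and let $y_k\to z$. If $\phi(z+h)<\phi^+(z)$ or $h\in K(\phi)$, then

$$\phi_k^+(y_k+h)\le\phi_k^+(y_k)\quad\text{for all large }k.\tag{6}$$

This follows from continuity in the first case and from $K(\phi_k)=K(\phi)$ in the second.

We call a vector $h$ *improving* at a point $z\in\tilde X$ if both of the following conditions hold:

$$f_i(z+h)<\bar\xi_i\ \text{ or }\ h\in K(f_i),\qquad\text{for each }i=1,\dots,m;\tag{7}$$

$$f_0(z+h)<f_0(z),\quad\text{or else }\ h\in K(f_0)\text{ and }\|z+h\|<\|z\|.\tag{8}$$

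Denote by $Z$ the set of points of $\tilde X$ at which there is no improving vector.

Our constructions use the function $\chi(t)=\int_0^{t^+}e^{-1/s}\,ds$. It is convex and infinitely differentiable, it vanishes for $t\le0$, and $0<\chi'(t)<1$ for $t>0$.

**Lemma 1.** *Let $\phi$ be convex, $\phi(z)\le b$, and $\varepsilon>0$. There is a convex function $\psi$ such that $\phi\le\psi\le\phi+\varepsilon$, $\psi(z)\le b$, and*

$$\psi(x)\le b\ \Longrightarrow\ \phi(x)<b\ \text{ or }\ x-z\in K(\phi).$$

**Proof.** Take a dense sequence $\{y_k\}$ in $\mathbb R^n$ and vectors $a_k\in\partial\phi(y_k)$. Put $\ell_k(x)=b+(a_k,x-z)$. By the subgradient inequality, $\ell_k-\phi$ is bounded above by some $C_k>0$. Choose $c_k>0$ with $\sum c_k\le1$ and $\sum c_kC_k\le\varepsilon$, and define

$$\psi=\phi+\sum_kc_k\,\chi(\ell_k-\phi).$$

The function $u+\chi(v-u)$ is convex in $[u,v]$ and nondecreasing in $u$. Hence each $\phi+\chi(\ell_k-\phi)$ is convex, and so is $\psi$. Since $0\le\chi(t)\le t^+$, we have $\phi\le\psi\le\phi+\varepsilon$ and $\psi(z)\le b$.

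Suppose that $\psi(x)\le b=\phi(x)$, and put $h=x-z$. All terms of the series vanish at $x$, so $(a_k,h)\le0$ for every $k$. Thus $\phi(y_k-h)\ge\phi(y_k)$ for every $k$, and $h\in K(\phi)$ by density. This proves the lemma.

If $\phi$ is infinitely differentiable, then so is $\psi$ when the $c_k$ decrease fast enough.

**Theorem 1.** *For any convex data $\mathbf f$ and any $z\in\mathbb R^n$, the following statements are equivalent:*

(a) $z\in Z$;

(b) *for every $\varepsilon>0$, there are correctable data $\mathbf g\in U_\varepsilon$ with $x^*(\mathbf g)=z$;*

(c) *$x^{\sigma_k}(\mathbf g^k)\to z$ for some $\sigma_k\to0$, $\varepsilon_k\to0$, and $\mathbf g^k\in U_{\varepsilon_k}$.*

**Proof.** (a)⇒(b). Construct $g_i$ from $f_i$ by Lemma 1, with $b=\bar\xi_i$ for $i\ge1$ and $b=f_0(z)$ for $i=0$. Then $g\ge f$, $g^+(z)=\bar\xi$, and $g_0(z)=f_0(z)$. Therefore, the corrected feasible set for $\mathbf g$ is $\{x:g(x)\le\bar\xi\}$, and it contains $z$.

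Let $x$ belong to this set and satisfy $g_0(x)\le g_0(z)$. The vector $h=x-z$ satisfies (7), so it does not satisfy (8). Hence $f_0(x)=g_0(x)=g_0(z)$, and Lemma 1 gives $h\in K(f_0)$. The failure of (8) now gives $\|x\|\ge\|z\|$. Thus $z=x^*(\mathbf g)$.

(b)⇒(c). Fix correctable data $\mathbf g$. For fixed $\alpha$ and $\beta\to0$, the penalty method converges to the minimizer of the strongly convex function $g_0+\alpha\|\cdot\|^2$ on $\operatorname{Arg\,min}\|g^+\|$. As $\alpha\to0$, these Tikhonov approximations converge to $x^*(\mathbf g)$ [4]. It remains to take a diagonal sequence.

(c)⇒(a). Write $x_k=x^{\sigma_k}(\mathbf g^k)$. For a fixed $y$, multiply the inequality $\varphi_{\sigma_k}(x_k)\le\varphi_{\sigma_k}(y)$ by $4\beta_k$ and pass to the limit. We obtain $\|f^+(z)\|\le\|f^+(y)\|$, so $z\in\tilde X$.

Suppose that $h$ is improving at $z$, and replace $x_k$ by $x_k+h$ for large $k$. By (6) and (7), the penalty term in (4) does not increase. By (8) and $\alpha_k\to0$, the sum of the other two terms strictly decreases. This contradicts the definition of $x_k$ and proves the theorem.

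Statement (b) gives at once a lower bound for all methods.

**Corollary 1.** *Let $R_p$ be maps from convex data to $\mathbb R^n$ that depend on a vector parameter $p$. Suppose that, for all correctable $\mathbf g$, the point $x^*(\mathbf g)$ is a limit point of $R_p(\mathbf g)$ as $p\to0$. Then every $z\in Z$ is the limit of a sequence $R_{p_k}(\mathbf g^k)$ with $p_k\to0$, $\varepsilon_k\to0$, and $\mathbf g^k\in U_{\varepsilon_k}$.*

Thus, among these methods, the regularized Lagrange function method has the smallest set of limit points for every individual problem.

**Corollary 2.** *For a correctable problem, $x^\sigma(\mathbf g)\to x^*$ as $\alpha,\beta,\varepsilon\to0$ independently if and only if $Z=\{x^*\}$.*

**Proof.** Necessity follows from Theorem 1. Suppose that convergence fails, so that $\|x^{\sigma_k}(\mathbf g^k)-x^*\|\ge c>0$ along some sequence. Statement (b) holds for $x^*$ with $\mathbf g=\mathbf f$, so another sequence of data and parameters gives convergence to $x^*$.

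Join the $k$th terms of the two sequences by a segment in the space of pairs $[\mathbf g,\sigma]$. By strong convexity, $x^\sigma(\mathbf g)$ is continuous along this segment. For large $k$, it therefore meets the sphere $\|x-x^*\|=c$. By Theorem 1, this sphere contains a point of $Z$. This proves the corollary.

## 2. A CP PROBLEM WITH FAITHFULLY CONVEX DATA

A convex function is *faithfully convex* [7] if, whenever it is affine on a nondegenerate segment, it is affine on the line through that segment. All strictly convex functions and all real analytic convex functions on $\mathbb R^n$ have this property.

Let $\phi$ be faithfully convex, $\phi(z)\le b$, $\phi(w)\le b$, and $h=(w-z)/2$. Then

$$\phi(z+h)<b\quad\text{or}\quad h\in K(\phi).\tag{9}$$

Indeed, if $h\ne0$ and $\phi(z+h)=b$, then $\phi$ is constant on $[z,w]$ and hence on the whole line.

For a correctable problem, put $\eta=\varepsilon+|\delta-\bar f|$ and

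$$u_0=f_0-\bar f,\quad v_0=g_0-\delta,\qquad u_i=f_i-\bar\xi_i,\quad v_i=g_i-\bar\xi_i\quad(i=1,\dots,m).$$

Then $S=\{x:u_i(x)\le0,\ i=0,\dots,m\}$ and $|v_i-u_i|\le\eta$.

**Theorem 2.** *Let $f_0,\dots,f_m$ be faithfully convex. If problem (1) is not correctable, then $\|x^\sigma(\mathbf g)\|\to\infty$ as $\alpha,\beta,\varepsilon\to0$. If it is correctable, the following statements hold with no relations between the parameters:*

(a) *$x^\sigma(\mathbf g)\to x^*$ as $\alpha,\beta,\varepsilon\to0$;*

(b) *if $\bar f>\inf_{\mathbb R^n}f_0$, then $x^\sigma_\delta(\mathbf g)\to x^*$ as $\beta,\eta\to0$, uniformly in $0<\alpha\le1$;*

(c) *if $\bar\xi=0$, then $x_{r,\delta}(\mathbf g)\to x^*$ as $\bar r\to\infty$ and $\eta\to0$.*

**Proof.** Suppose that $z\in\tilde X$ is not the normal solution of (2). Then there is $w\in\tilde X$ such that either $f_0(w)<f_0(z)$, or $f_0(w)=f_0(z)$ and $\|w\|<\|z\|$. In the correctable case, one can take $w=x^*$. By (9), the vector $(w-z)/2$ is improving at $z$. Hence $Z=\{x^*\}$ in the correctable case and $Z=\emptyset$ otherwise. Theorem 1 and Corollary 2 give the first assertion and (a).

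To prove (b) and (c), take any sequence of data and parameters with the stated limits. Let $y_k$ solve the corresponding minimization problem with the additional constraint

$$x\in B=\{x:\|x-x^*\|\le1\}.$$

In case (b), this problem is feasible for large $k$ because $B$ contains a point where $f_0<\bar f$. It suffices to show that $y_k\to x^*$, since the additional constraint is then inactive for large $k$.

Assume that a subsequence tends to $z\ne x^*$, and put $h=(x^*-z)/2$. For large $k$, we have $y_k+h\in B$. Applying (9) with $b=u_i^+(z)$ and then (6), we obtain

$$v_i^+(y_k+h)\le v_i^+(y_k),\qquad i=0,\dots,m,\tag{10}$$

where the dependence of $v_i$ on $k$ is omitted. We show that the step from $y_k$ to $y_k+h$ decreases the objective.

In case (c), no penalty term increases, by (10). If $z\in S$, the norm strictly decreases. If $z\notin S$, then $u_j(z)>0$ for some $j$, and $u_j^+(z+h)\le u_j(z)/2$. The decrease of the $j$th penalty term then tends to infinity, while the norm stays bounded.

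In case (b), the point $y_k+h$ is feasible by (10), and $f_0(z)\le\bar f$. If $z\notin\tilde X$, then $\|f^+(z+h)\|<\|f^+(z)\|$. The decrease of the penalty term tends to infinity, while the other terms stay bounded. If $z\in\tilde X$, then $z\in S$, so $h\in K(f_0)$ and (7) holds. The first two terms of (4) do not increase, and the third strictly decreases.

In each case we have contradicted the definition of $y_k$. This proves the theorem.

No multipliers or bounded level sets were used, and the functions $g_i$ need not be faithfully convex.

## 3. PROBLEMS THAT REQUIRE AGREEMENT CONDITIONS

First, we show that faithful convexity cannot be replaced in Theorem 2(a) by any weaker property invariant under shifts and the addition of linear functions.

**Theorem 3.** *Let $\phi$ be convex but not faithfully convex. There are $a,c\in\mathbb R^n$ such that problem (1) with $f_0(x)=\phi(x+a)-(c,x)$ and $f_i\equiv-1$ $(i\ge1)$ is solvable and $Z\ne\{x^*\}$.*

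**Proof.** Let $\phi$ be affine on $[a,a']$ but not on the line through this segment. Take a subgradient $c$ at the midpoint. The function $\phi-(c,\cdot)$ attains its minimum at every point of the segment and is not constant on the line. Interchanging $a$ and $a'$ if necessary, we may assume that $a-a'\notin K(f_0)$.

We have $x^*=0$. The closed convex set $a'-a+K(f_0)$ consists of solutions and does not contain the origin. At its point of least norm, no vector satisfies (8). This point therefore belongs to $Z$, which proves the theorem.

For infinitely differentiable functions, even exact data can lead to a wrong limit.

**Example.** In $\mathbb R^2$, let

$$f_0(x)=x_2+\int_0^1\chi\big(\theta(x_1-1)-x_2\big)\,d\theta,\qquad f_1(x)=-x_2,\qquad f_2(x)=-1-x_1.$$

Slater's condition holds, and all sets $\{x:\max_{0\le i\le2}f_i(x)\le D\}$ are bounded. We have $S=[-1,1]\times\{0\}$, $\bar f=0$, and $x^*=0$. For $x_2<0$, we also have $\partial f_0/\partial x_1>0$ and $f_0(0,x_2)<0$.

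Let $\inf f_0<\delta<0$. As in [1, Section 4], let $\tilde x_\delta$ be the minimizer of $\|f^+\|$ on $\{f_0\le\delta\}$ that has least norm. At this point, for some $\mu\ge0$,

$$\mu\nabla f_0+f_1^+\nabla f_1+f_2^+\nabla f_2=0,\qquad\mu(f_0-\delta)=0.$$

Since $x_2\le\delta<0$, we obtain successively $f_1^+>0$, $\mu>0$, and $f_2^+=\mu\,\partial f_0/\partial x_1>0$. In particular, $x_1<-1$.

All three constraints of [1, problem (20)] are thus active, and their gradients positively span the plane. Multipliers for that problem exist, and the multiplier of $f_0$ can be made arbitrarily large. The hypotheses of [1, Theorem 5] therefore hold for every $\alpha>0$, and $x^\sigma_\delta(\mathbf f)\to\tilde x_\delta$ as $\beta\to0$.

Comparison with the points $[0,x_2]$ shows that $f^+(\tilde x_\delta)\to0$ as $\delta\uparrow0$. Hence the points $\tilde x_\delta$ stay bounded, their limit points lie in $S$, and

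$$\lim_{\delta\uparrow0}\lim_{\beta\to0}x^\sigma_\delta(\mathbf f)=[-1,0]\ne x^*.$$

The method selects a solution of *maximal* norm. Thus Corollary 5 of [1] fails for infinitely differentiable data. By Theorem 2(b), whose proof allows any bounded range of $\alpha$, it holds for analytic data.

Next, we allow errors in the slopes. Exactly one agreement condition then appears, and it does not involve $\varepsilon$.

**Theorem 4.** *Let $\alpha_k,\beta_k>0$ and $\varepsilon_k,\tau_k\ge0$ tend to zero. The relation $x^{\sigma_k}(\mathbf g^k)\to x^*$ holds for all correctable problems with faithfully convex data and all convex $\mathbf g^k$ satisfying*

$$|g_i^k(x)-f_i(x)|\le\varepsilon_k+\tau_k\|x\|\qquad(x\in\mathbb R^n,\ i=0,\dots,m)$$

*if and only if $\tau_k=o(\alpha_k\beta_k)$.*

**Proof.** For necessity, take $n=m=1$, $f_0=g_0\equiv0$, $f_1\equiv1$, and $g_1(x)=1-\tau x$. Then $x^*=0$ and $x^\sigma=\tau/(\tau^2+4\alpha\beta)$. This tends to zero only if $\tau=o(\alpha\beta)$.

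For sufficiency, let $y_k$ minimize $\varphi_{\sigma_k}$ on $B$. As in Theorem 2, assume that $y_k\to z\ne x^*$ and put $h=(x^*-z)/2$. The case $z\notin\tilde X$ is excluded as before, so $h$ is improving at $z$. If $h\in K(f_i)$, then convexity gives

$$g_i^k(y+h)-g_i^k(y)\le\lim_{t\to\infty}\frac{g_i^k(y+th)-g_i^k(y)}t\le\tau_k\|h\|.$$

The strict inequalities in (7) and (8) persist by locally uniform convergence. The step from $y_k$ to $y_k+h$ therefore increases the penalty term by at most $O(\tau_k/\beta_k)=o(\alpha_k)$. It decreases the sum of the other two terms by at least $c\alpha_k$, with $c>0$ fixed. This contradiction proves the theorem.

**Remark.** The passage to convex minorants is also essential. Take $n=m=1$, $f_0\equiv0$, and $f_1=g_1\equiv-1$. In (5), use $g_0(x)=\varepsilon\cos x$, $\delta=\varepsilon/2$, and $r_0=r_1=\varepsilon^{-3}$. The minimizers tend to $\pm\pi/3$, whereas $x^*=0$. Thus Corollary 1 of [1], which allows nonconvex errors, needs a relation between $r$ and $\varepsilon$.

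## 4. A CP PROBLEM WITH POLYNOMIAL DATA

In this section, problem (1) is correctable, and the $f_i$ are convex polynomials of degree at most $d$, where $d\ge2$. Put $N=d^{\min\{n,m+1\}}$.

For an affine subspace $A$, let $\nu(A)$ be the smaller of $\dim A$ and the number of functions $u_i$ that are not affine on $A$. Put $N(A)=d^{\nu(A)}$. Then $N(A')\le N(A)\le N$ for $A'\subset A$.

For $J\subset\{0,\dots,m\}$, put $S_J=\{x:u_i(x)\le0,\ i\in J\}$ and $A_J=\operatorname{aff}S_J$. All these sets contain $x^*$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the point $x$, the perturbed data, and the small parameters. The Lipschitz continuity of the $u_i$ on bounded sets is used without comment.

**Lemma 2.** *Let $A\ni x^*$ be an affine subspace. Suppose that $p=\sum\lambda_iu_i$, where $\lambda\ge0$, is nonnegative and not identically zero on $A$. Then $A'=\{x\in A:p(x)=0\}$ is an affine subspace, $N(A')\le N(A)/d$, and $\operatorname{dist}(x,A')^d\lesssim p(x)$ on $A\cap B$.*

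**Proof.** The set $A'$ is convex and contains $x^*$. A polynomial that vanishes on a segment vanishes on its line, so $A'$ is a proper affine subspace of $A$.

Being nonnegative and nonconstant, $p$ is not affine on $A$. Hence some $u_j$ with $\lambda_j>0$ is not affine on $A$. On $A'$, the function $\lambda_ju_j=-\sum_{i\ne j}\lambda_iu_i$ is both convex and concave. Thus $\nu(A')\le\nu(A)-1$.

The function $p$ is invariant under translations parallel to $A'$. For $x\in(A\cap B)\setminus A'$, we therefore have $p(x)=p(x^*+tl)$, where $t=\operatorname{dist}(x,A')\le1$ and $l$ is a unit vector parallel to $A$ and orthogonal to $A'$. By compactness, $p(x^*+l)\ge c>0$ for all such $l$.

On $[0,1]$, the polynomial $\theta\mapsto p(x^*+\theta tl)$ takes values in $[0,p(x)]$. Its coefficients are therefore at most $C_d\,p(x)$ in absolute value. Substituting $\theta=1/t$, we obtain $c\lesssim p(x)t^{-d}$. This proves the lemma.

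**Lemma 3.** *Let $A\supset S_J$ be a fixed affine subspace, $x\in B$, and $0<s\le1$. If $\operatorname{dist}(x,A)\lesssim s^{N(A)}$ and $u_i^+(x)\lesssim s^{N(A)}$ for $i\in J$, then $\operatorname{dist}(x,S_J)\lesssim s^{N(A_J)}$.*

**Proof.** We use induction on $\dim A$. After projecting, we may assume that $x\in A$. Let $J'$ consist of those $i\in J$ for which $u_i\not\equiv0$ on $A$.

Suppose that some $w\in A$ satisfies $u_i(w)<0$ for all $i\in J'$. This includes the case $\dim A=0$. Then $x+\theta(w-x)\in S_J$ for some $0\le\theta\lesssim s^{N(A)}$, and the claim follows.

Otherwise, the theorem of the alternative [16, Theorem 21.1] gives a nonzero $\lambda\ge0$ such that $p=\sum_{i\in J'}\lambda_iu_i\ge0$ on $A$. Every $u_j$ with $\lambda_j>0$ vanishes on $S_J$. There are two cases.

If $p\not\equiv0$ on $A$, take $A'$ from Lemma 2. Then $\operatorname{dist}(x,A')\lesssim s^{N(A)/d}\le s^{N(A')}$.

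If $p\equiv0$ on $A$, fix $j$ with $\lambda_j>0$. Then $u_j$ is affine and nonconstant on $A$, and the identity $p(x)=0$ gives $|u_j(x)|\lesssim s^{N(A)}$. For $A'=\{y\in A:u_j(y)=0\}$, we again have $\operatorname{dist}(x,A')\lesssim s^{N(A')}$.

In both cases $S_J\subset A'\subsetneq A$, and the induction hypothesis applies. This proves the lemma.

The next lemma is what removes the agreement conditions. It moves a point close to $x^*$ without increasing the perturbed residuals at all, so the weights on these residuals do not matter. Let $I_J=\{i\in J:u_i\equiv0\text{ on }S_J\}$ and

$$Y_J(x)=\{y:\ v_i(y)=v_i(x)\ \ (i\in I_J),\quad v_i(y)\le v_i^+(x)\ \ (i\in J\setminus I_J)\}.$$

**Lemma 4.** *Let $x\in B$ and $0<s\le1$.*

(a) *There is $y\in Y_J(x)$ with $\|y-x^*\|\lesssim\operatorname{dist}(x,S_J)+\eta$.*

(b) *Let $J=\{0,\dots,m\}$. If $x$ has least norm in $Y_J(x)$ and $\operatorname{dist}(x,S)+\eta\lesssim s^{N(A_J)}$, then $\|x-x^*\|\lesssim s$.*

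**Proof.** Let $V=A_J-x^*$, and let $x'$ be the projection of $x$ onto $S_J$.

(a) For $i\in I_J$, the polynomial $u_i$ vanishes on $A_J$. Hence $v_i$ is bounded on $A_J$ and is invariant under translations from $V$. By averaging, fix $w\in S_J$ with $u_i(w)<0$ for all $i\in J\setminus I_J$.

Put $\theta=C_1(\|x-x'\|+\eta)$, where $C_1$ is chosen below. If $\theta>1$, take $y=x$. Otherwise, take

$$y=x^*+\theta(w-x^*)+(x-x').$$

Then $y-x\in V$, so the required equalities hold. For $i\in J\setminus I_J$, we have $v_i(y)\le\theta u_i(w)+L\|x-x'\|+\eta$, where $L$ is a Lipschitz constant. The right-hand side is nonpositive if $C_1$ is large enough.

(b) Suppose first that $N(A_J)\ge2$. By (a), $\|x'\|\le\|x^*\|+Cs^2$. Since $x^*$ is the projection of the origin onto $S$,

$$\|x'-x^*\|^2\le\|x'\|^2-\|x^*\|^2\lesssim s^2,$$

and the claim follows.

Now let $N(A_J)=1$. Every $u_i$ is then affine on $A_J$, with a slope $a_i\in V$, and $a_i=0$ for $i\in I_J$. The convex function $v_i-(a_i,\cdot)$ is bounded on $A_J$, so $v_i(x+h)=v_i(x)+(a_i,h)$ for $h\in V$.

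Let $P$ be the orthogonal projector onto $V$, and put $Q(c)=\{q\in V:(a_i,q)\le c_i,\ i\in J\}$. The points $Px$ and $Px^*$ have least norm in $Q(c)$ and $Q(c')$, respectively, where

$$c_i=(a_i,x)+v_i^+(x)-v_i(x),\qquad c_i'=(a_i,x')+u_i^+(x')-u_i(x').$$

Here $\|c-c'\|\lesssim\|x-x'\|+\eta\lesssim s$. The point of least norm in a nonempty polyhedron with a fixed matrix is a Lipschitz function of the right-hand side [17]. Hence $\|P(x-x^*)\|\lesssim s$. The component of $x-x^*$ orthogonal to $V$ equals that of $x-x'$, so it has norm $\lesssim s$ as well. This proves the lemma.

**Theorem 5.** *For a correctable problem with convex polynomial data of degree at most $d$, where $d\ge2$, there is a constant $C$ with the following property. For all $\mathbf g\in U_\varepsilon$, each of the estimates*

$$\|x^\sigma(\mathbf g)-x^*\|\le C\big(\varepsilon^{1/N}+\alpha^{1/(N-1)}+\beta^{1/(2N-1)}\big),\tag{11}$$

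$$\|x^\sigma_\delta(\mathbf g)-x^*\|\le C\big(\eta^{1/N}+\beta^{1/(2N-1)}\big)\qquad(\text{if }\bar f>\inf f_0,\ \alpha\le1),\tag{12}$$

$$\|x_{r,\delta}(\mathbf g)-x^*\|\le C\big(\eta^{1/N}+\bar r^{\,-1/(2N-1)}\big)\qquad(\text{if }\bar\xi=0)\tag{13}$$

*holds whenever its right-hand side is sufficiently small.*

**Proof.** In case (11), put $\delta=\bar f$, so that $\eta=\varepsilon$. Let $x$ be the point being estimated, let $\rho=\|x-x^*\|$, and let $t$ be the sum that multiplies $C$. By Theorem 2, $\rho\to0$ as $t\to0$. We may therefore assume that $t<\rho\le1$.

Put $s=(t^{N-1}\rho)^{1/N}$. Then $t\le s\le\rho$, and the parameters that occur in $t$ satisfy

$$\eta\le s^N,\qquad\alpha\rho\le s^N,\qquad\beta\rho\le s^{2N},\qquad\rho/\bar r\le s^{2N}.\tag{14}$$

If $J\supset\{1,\dots,m\}$, every index $i$ with $\bar\xi_i>0$ belongs to $I_J$. Hence $g^+(y)\le g^+(x)$ for $y\in Y_J(x)$. If also $0\in J$, then $0\in I_J$ and $g_0(y)=g_0(x)$. Thus, in all three methods, $x$ has least norm in $Y_{\{0,\dots,m\}}(x)$. It suffices to prove that

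$$\operatorname{dist}(x,S_J)\lesssim\gamma_J:=s^{N(A_J)}\tag{15}$$

for $J=\{0,\dots,m\}$. Indeed, Lemma 4(b) then gives $\rho^N\lesssim t^{N-1}\rho$, i.e., $\rho\lesssim t$. Note that $\eta\le s^N\le\gamma_J\le\rho$ for every $J$.

*Estimate (13).* Starting from $J=\emptyset$, we add the indices one at a time in nonincreasing order of the weights. Suppose that (15) holds for $J$, and let $j$ be the next index.

Take $y$ from Lemma 4(a). Then $v_i^+(y)\le v_i^+(x)$ for $i\in J$, and $v_i^+(y)\lesssim\gamma_J$ for all $i$. The inequality $F(x)\le F(y)$ gives

$$r_jv_j^{+2}(x)\le\sum_{i\notin J}r_iv_i^{+2}(y)+\|y\|^2-\|x\|^2\lesssim r_j\gamma_J^2+\rho.$$

By (14) and (15), $u_i^+(x)\lesssim\gamma_J$ for all $i\in J\cup\{j\}$. Lemma 3 with $A=A_J$ gives (15) for $J\cup\{j\}$. There are finitely many orderings, so the constants do not depend on $r$.

*Estimates (11) and (12).* Let $J=\{1,\dots,m\}$, $p=\sum_{i\in J}\bar\xi_iu_i$, and $\hat p=\sum_{i\in J}\bar\xi_iv_i$. The convex polynomial $p$ vanishes on $\tilde X=S_J$. Its gradient at $x^*$ equals that of $\frac12\|f^+\|^2$ and is therefore zero. Hence $p\ge0$.

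We choose a feasible comparison point $y$ with $\|y-x^*\|\lesssim\eta$. In case (11), take $y=x^*$. In case (12), fix $w$ with $f_0(w)<\bar f$ and take

$$y=x^*+\frac{\eta}{\bar f-f_0(w)}\,(w-x^*),$$

so that $g_0(y)\le\delta$.

The inequality $\varphi_\sigma(x)\le\varphi_\sigma(y)$ gives $\|g^+(x)\|^2-\|g^+(y)\|^2\lesssim\beta\rho$. For small $t$, the functions $g_i$ with $\bar\xi_i>0$ are positive at $x$ and $y$. At both points, therefore, $\|g^+\|^2=\|g^+-\bar\xi\|^2+2\hat p+\|\bar\xi\|^2$. Since $\|g^+(y)-\bar\xi\|\lesssim\eta$, we obtain

$$\|g^+(x)-\bar\xi\|^2+2\big(\hat p(x)-\hat p(y)\big)\lesssim s^{2N}.\tag{16}$$

If $p\equiv0$, then $\hat p$ is convex and bounded, and hence constant. By (16), $u_i^+(x)\lesssim s^N$ for $i\in J$. In this case put $A=\mathbb R^n$.

If $p\not\equiv0$, then (16) gives $\|g^+(x)-\bar\xi\|^2+2p(x)\lesssim s^N$. Put $A=\{p=0\}$. By Lemma 2, $N(A)\le N/d\le N/2$ and $\operatorname{dist}(x,A)\lesssim s^{N/d}$. In addition, $u_i^+(x)\lesssim s^{N/2}$ for $i\in J$.

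In both cases Lemma 3 gives (15) for $J=\{1,\dots,m\}$.

It remains to add the index $0$. In case (12), $u_0^+(x)\le\eta\le\gamma_J$. In case (11), take $y'\in Y_J(x)$ from Lemma 4(a). Since $g^+(y')\le g^+(x)$, the minimality of $x$ gives

$$g_0(x)\le g_0(y')+\alpha\big(\|y'\|^2-\|x\|^2\big).$$

Thus $u_0^+(x)\lesssim\gamma_J+\alpha\rho\lesssim\gamma_J$. One more application of Lemma 3, with $A=A_J$, gives (15) for the full set of indices. This proves the theorem.

## 5. LOWER ESTIMATES

The following construction uses the chain of polynomials from [13, Example 3.1]. We shift it so that the stabilizer $\|x\|^2$ acts along its least stable direction.

**Theorem 6.** *Let $n,m\ge1$, let $d\ge2$ be even, and let $N=d^{\min\{n,m+1\}}$. There are solvable problems with convex polynomial data of degree at most $d$, perturbations $\mathbf g\in U_\varepsilon$ for each $\varepsilon\ge0$, and a constant $c>0$ such that the following estimates hold whenever their right-hand sides are sufficiently small.*

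(a) *For a problem satisfying Slater's condition and for $\delta\ge\bar f$,*

$$\|x^\sigma(\mathbf g)-x^*\|\ge c\big(\varepsilon^{1/N}+\alpha^{1/(N-1)}\big),\qquad\|x_{r,\delta}(\mathbf g)-x^*\|\ge c\big(\eta^{1/N}+r_0^{-1/(2N-1)}\big).$$

(b) *Let $m\ge n$. For a problem with $\bar f>\inf f_0$, and for $\alpha\le1$ and $\delta=\bar f$,*

$$\min\big\{\|x^\sigma(\mathbf g)-x^*\|,\ \|x^\sigma_\delta(\mathbf g)-x^*\|\big\}\ge c\big(\varepsilon^{1/N}+\beta^{1/(2N-1)}\big).$$

*Here $\mathbf g$ is also polynomial, and $\|x^*(\mathbf g)-x^*\|\ge\varepsilon^{1/N}$.*

**Proof.** Put $k=\min\{n,m+1\}$ and $\zeta=x+e_k$, where $e_k$ is the $k$th coordinate vector. Let

$$q_1=\zeta_1^d,\qquad q_i=\zeta_i^d-\zeta_{i-1}\quad(i=2,\dots,k).$$

Define $x(t)$ by $\zeta_i=t^{d^{k-i}}$ for $i\le k$ and $\zeta_i=0$ for $i>k$. For $0\le t\le1/k$,

$$q_1(x(t))=t^N,\qquad q_i(x(t))=0\quad(i\ge2),\qquad\|x(t)\|^2\le1-2t+kt^2\le1-t.$$

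All constraint functions not specified below are identically $-1$, and $g_i=f_i$ unless stated otherwise.

(a) Take $f_0=q_1$, $f_i=q_{i+1}$ for $1\le i<k$, and $g_0=(q_1-\varepsilon)^+$. Slater's condition holds at the point with all $\zeta_i=1/2$. The set $S$ is given by $\zeta_1=\dots=\zeta_k=0$, so $\bar f=0$ and $x^*=-e_k$.

For $t=\max\{\varepsilon^{1/N},(\alpha/2)^{1/(N-1)}\}$, we have

$$\|x^\sigma(\mathbf g)\|^2\le\frac{\varphi_\sigma(x(t))}\alpha\le1-t+\frac{(t^N-\varepsilon)^+}\alpha\le1-\frac t2.$$

For $t=\max\{\eta^{1/N},(2r_0)^{-1/(2N-1)}\}$, we have

$$\|x_{r,\delta}(\mathbf g)\|^2\le F(x(t))\le1-t+r_0(t^N-\eta)^{+2}\le1-\frac t2.$$

Since $\|x^*\|=1$, the distance to $x^*$ is at least $t/4$ in both cases.

(b) Now $k=n$. Take $f_0=-\zeta_n$, $f_i=q_i$ for $1\le i\le n$, and $g_1=q_1-\varepsilon$. The only feasible point of (1) is $x^*=-e_n$, and $\bar f=0$.

Let $t=\max\{\varepsilon^{1/N},(2\beta)^{1/(2N-1)}\}$. Since $g_0(x(t))\le0$, the point $x(t)$ is feasible in both methods. Each of the two minimizers $x$ therefore satisfies

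$$\alpha-(1+2\alpha)\zeta_n\le\varphi_\sigma(x)\le\varphi_\sigma(x(t))\le\alpha-t+\frac{(t^N-\varepsilon)^{+2}}{4\beta}\le\alpha-\frac t2.$$

Hence $\|x-x^*\|\ge\zeta_n\ge t/6$. Finally, the feasible set for $\mathbf g$ is compact and contains $x(\varepsilon^{1/N})$, so $\zeta_n\ge\varepsilon^{1/N}$ at $x^*(\mathbf g)$. This proves the theorem.

**Corollary 3.** *For even $d\ge2$ and all $n,m$, the exponents in (13) and the exponents of $\varepsilon$ and $\alpha$ in (11) cannot be improved. For $m\ge n$, no exponent in (11)–(13) can be improved.*

For $m<n$, we make no claim about the exactness of (12) or of the exponent of $\beta$ in (11).

**Corollary 4.** *Let $\mathbf f$ and $\mathbf g$ be the polynomial problems from Theorem 6(b). Any method that receives the data $\mathbf g$ and the error level $\varepsilon$ has error at least $\varepsilon^{1/N}/2$ for one of these two problems.*

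**Remark.** Theorem 2 of [1] gives the order $\bar r^{\,-1/2}+(\delta-\bar f)^{1/2}$ for the residual method. Its proof uses a saddle point for the problem of finding the normal solution. Theorem 6(a), with $\varepsilon=0$ and equal weights, shows that neither this saddle point nor this order follows from Slater's condition. For convex quadratic data with $m\ge n-1$, the exact worst-case order under Slater's condition is

$$\bar r^{\,-1/(2^{n+1}-1)}+(\delta-\bar f)^{1/2^n}.$$
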